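# Limits of Inner-Loop Feedback in the Sampling Complexity of Path Integral Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path integral controllers often wrap a feedback loop around their simulated trajectories to reduce the number of samples. We ask how many samples remain necessary when this inner loop is the best possible one. We work in discrete time with fixed sampling-noise covariance, and count the complete, likelihood-weighted trajectories needed to estimate the expected weight to a fixed relative accuracy. The inner loop may be nonlinear, randomized, and adaptive.

For nonlinear systems with an injective, volume-expanding drift, a state-independent input matrix, and a reachability property, the count is exponential in the horizon. This holds for all nonnegative state costs that dominate a quadratic, including hard obstacles, provided that the optimal value grows subexponentially. The exponent is explicit and is attained within this class. For linear time-varying systems with convex costs, the best count is $\exp(D+O(\sqrt D+1))$ for an explicit relative entropy $D$, with constants independent of the system, dimension, and horizon. In this convex case, feedback never turns exponential complexity into subexponential complexity.

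## I. INTRODUCTION

A planner that tries random inputs on a model learns little from trials that leave the region of interest. An engineer's first response is to stabilize the model and then perturb the stabilized motion. This is common with the path integral (PI) method [1], [2], which averages random inputs using weights determined by trajectory costs.

Yoon, Tao, Kim, Hovakimyan, and Voulgaris [3] bounded the number of samples for the PI method through the expected cost. Their bound grows doubly exponentially with the horizon for unstable linear systems, and they use it to argue for inner-loop feedback such as that of [4]. Continuous-time theory suggests that feedback could be a complete remedy, since sampling under the optimal feedback gives constant weights [5].

We study the sampling complexity after minimizing over all inner loops. In discrete time, a feedback law moves probability around the space of input sequences but cannot compress it. We show that volume-expanding dynamics force the optimal distribution into a set of small volume, which every inner loop rarely visits.

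### A. Relevant Research and Contribution

Upper bounds for a given sampling distribution appear in [3], [6], [7]. Pan et al. [8] prove an exponential lower bound for finding a low-cost trajectory by open-loop sampling on fully actuated unstable linear-quadratic problems, and propose sampling with feedback. Horizon splitting [9] reweights trajectories at intermediate times and lies outside our setting.

It is known that the optimal discrete-time sampler for a linear-quadratic problem changes the noise covariance as well as the mean [10]. Choosing feedback by minimizing a relative entropy is also standard [11]. Chatterjee and Diaconis [12] showed that relative entropy determines the sample size for a fixed sampler, *if* the log-likelihood ratio is concentrated. We know of no earlier lower bound that holds for all inner loops.

Our results are expressed through
$$F(s):=s-\tfrac12(1-e^{-2s}),\qquad s\ge0 .$$
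This function is increasing and 1-Lipschitz, and $F(s)\sim s^2$ at zero. With $m$ inputs, fixed noise covariance, and the complexity of Definition 1, we prove the following.

1. If the drift expands volume by at least $e^\theta$ per step, every inner loop leaves an exponent of at least $mF(\theta/2m)$ per step. This requires Assumptions 1–3 and a subexponential optimal value, but no convexity or continuity of the costs. The constant is sharp over this class (Proposition 1 and Remark 2).
2. For linear systems with convex costs, we identify an inner loop that is optimal to leading order. We prove the required concentration with universal constants (Proposition 2).
3. In the same convex setting, feedback can lower an exponent $s$ per input and step to $F(s)$, and no further (Corollary 1).

The proofs use several existing ideas. Volume preservation by causal feedback underlies the entropy interpretation of Bode's integral [13]. The identities in Appendix A come from the theory of Schrödinger bridges [14], [15]. The triangular transport argument follows Talagrand [16] and the conditional recentering of Cordero-Erausquin and Gozlan [17]. Inequality (12) is a numeraire property in the sense of [18].

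## II. PRELIMINARIES

### A. Notations

We write $\varphi$ for the standard Gaussian density in any dimension, $h$ for differential entropy, $\mathrm{KL}$ for relative entropy, and $\mathrm{vol}$ for Lebesgue measure. A density and its probability measure share a symbol. The Euclidean norm is $\|\cdot\|$, the $i$th entry of $z$ is $[z]_i$, and $\xi_{<t}=(\xi_0,\dots,\xi_{t-1})$. The superscript $(j)$ indexes samples.

### B. Path Integral Methods with an Inner Loop

Consider the system and cost
$$x_{t+1}=f_t(x_t)+B_t\xi_t,\qquad S=\sum_{t=0}^{T}q_t(x_t). \tag{1}$$
The initial state $x_0\in\mathbb R^n$ is given, $\xi_t\in\mathbb R^m$ is the total input, and $B_t$ has full column rank. The costs $q_t:\mathbb R^n\to[0,\infty]$ are Borel. The time step is absorbed into $f_t$, $B_t$, and $q_t$.

Let $d=mT$ and $\xi=(\xi_0,\dots,\xi_{T-1})\in\mathbb R^d$. For a temperature $\lambda>0$, define
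$$Z=\mathbb E_\varphi[e^{-S/\lambda}],\qquad p=\frac{e^{-S/\lambda}\varphi}{Z},\qquad u_t^*=\mathbb E_p[\xi_t].$$
We suppose $Z>0$. In [3], $Z$ is the expected weight and $u_t^*$ is the optimal control at zero nominal input. The optimal value, divided by $\lambda$, is
$$J:=\log\frac1Z=\min_g\big\{\mathbb E_g[S/\lambda]+\mathrm{KL}(g\|\varphi)\big\}. \tag{2}$$

An *inner loop* is a sequence $\kappa$ of Borel maps $\kappa_t(\xi_{<t})\in\mathbb R^m$. It generates
$$\xi_t=\kappa_t(\xi_{<t})+\delta_t,\qquad \delta_t\sim\mathcal N(0,I)\ \text{independent}.$$
This includes every state feedback, with or without memory. The input sequence has density $g_\kappa=\prod_t\varphi(\xi_t-\kappa_t)$, and its weight is
$$w=\exp\Big(-\frac S\lambda-\sum_t\big(\kappa_t^\top\delta_t+\tfrac12\|\kappa_t\|^2\big)\Big)=Z\,\frac{p}{g_\kappa}. \tag{3}$$
The sum in (3) is the usual likelihood-ratio correction [2]. Without it, changing the inner loop would change the control problem.

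### C. Monte Carlo Integration

A *sampling scheme* generates $N$ trajectories from independent noise sequences. The inner loop of each trajectory may depend on independent auxiliary randomness and on the noises of all the other trajectories. Randomized, adaptive, and interacting inner loops are thus allowed. The estimates are
$$\hat Z=\frac1N\sum_jw^{(j)},\qquad \hat u_t=\frac{\sum_jw^{(j)}\xi_t^{(j)}}{\sum_jw^{(j)}} .$$

**Definition 1.** Fix $\epsilon,\rho\in(0,1/2]$. The sampling complexity $N^*$ is the least $N$ for which some sampling scheme satisfies
$$\mathbb P\{|\hat Z/Z-1|>\epsilon\}\le\rho .$$

This is the first of the two accuracy requirements in [3, Proposition 1]. The next lemma adapts the argument of [12].

**Lemma 1.**

(a) If a set $G$ has $p(G)\ge7/8$ and $g_\kappa(G)\le e^{-\ell}$ for every inner loop, then $N^*\ge e^\ell/4$.

(b) Suppose all trajectories use one inner loop, and $p\{\log(p/g_\kappa)>\ell\}\le\eta$. Then every function $\chi$ with $\mathbb E_p\chi^2\le1$ satisfies
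$$\mathbb E\Big|\frac1{NZ}\sum_jw^{(j)}\chi(\xi^{(j)})-\mathbb E_p\chi\Big|\le\sqrt{e^\ell/N}+2\sqrt\eta .$$

*Proof.* (a) Given the auxiliary randomness and the other noises, each trajectory has a density $g_\kappa$. Hence some trajectory lies in $G$ with probability at most $Ne^{-\ell}$. By (3), the trajectories outside $G$ contribute at most $Z/8$ to $\hat Z$ in expectation. Markov's inequality gives $\mathbb P\{\hat Z\ge Z/2\}\le Ne^{-\ell}+1/4$. Definition 1 requires this probability to be at least $1/2$.

(b) Split $w\chi/Z$ according to whether $w/Z\le e^\ell$. The first part has second moment at most $e^\ell$. The second has absolute mean at most $\sqrt\eta$ by the Cauchy–Schwarz inequality. ∎

**Remark 1.** Our lower bounds all construct a set $G$ as in (a), which has two further consequences. When $N\ll e^\ell$, no choice of weights makes the samples represent $p$, since they all miss $G$ with high probability. Also, let $\mu$ be a median of $|[\xi_t-u_t^*]_i|$ under $p$. By the Cauchy–Schwarz inequality on $G$, the asymptotic variance of $[\hat u_t]_i$ satisfies
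$$\mathbb E_{g_\kappa}\big[(w/Z)^2[\xi_t-u_t^*]_i^2\big]\ge(3\mu/8)^2e^\ell$$
for every inner loop. We do not claim a finite-sample lower bound for the ratio $\hat u_t$ alone, since an unrestricted inner loop may already encode $u_t^*$.

### D. Strongly Log-Concave Densities

Call a positive density $e^{-V}$ *strongly log-concave* if $V(z)-\|z\|^2/2$ is convex. This class is preserved by conditioning on coordinates and by integrating them out. Its members satisfy $\mathrm{Var}(\chi)\le\mathbb E\|\nabla\chi\|^2$ [19].

Exponential tilts stay in the class and so have covariance at most $I$. Therefore a member $p$ with mean $\mu$ satisfies
$$\mathbb E_p e^{b^\top(X-\mu)}\le e^{\|b\|^2/2},\qquad \tfrac12\|\mathbb E_\nu X-\mu\|^2\le\mathrm{KL}(\nu\|p) \tag{4}$$
for all vectors $b$ and densities $\nu$. The second inequality follows from the first by the variational formula for relative entropy.

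## III. RESULTS

### A. Sampling complexity with volume-expanding dynamics and general costs

Fix constants $\theta,c>0$ and an integer $r\ge1$.

**Assumption 1.** Each $f_t$ is injective and $C^1$, and its Jacobian satisfies $|\det f_t'(x)|\ge e^\theta$ for all $x$.

**Assumption 2.** There is a matrix $\Pi$ with $rm-n$ orthonormal rows such that $\xi_{<r}\mapsto(x_r,\Pi\xi_{<r})$ is injective, with Jacobian determinant at least $c$ in absolute value.

**Assumption 3.** For $t=r$ and $t=T$, we have $q_t(x)/\lambda\ge c\|x-x_{\rm tgt}\|^2$ for some target $x_{\rm tgt}$.

Assumption 2 holds for every controllable linear time-invariant system: take $r=n$ and let the rows of $\Pi$ span the kernel of the map from $\xi_{<n}$ to $x_n$ with zero initial state. It also holds with $r=2$ for Euler discretizations of $\ddot y=\Phi(y,\dot y)+u$. Assumption 3 holds for the quadratic-plus-indicator costs of [3], with any obstacles and penalty weights.

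**Proposition 1.** *Under Assumptions 1–3, for every $T>r$,*
$$\log N^*\ \ge\ mT\,F\Big(\frac{\theta}{2m}\Big)-C\big(\sqrt T+\log(1+J)\big), \tag{5}$$
*where $C$ depends only on $n,m,r,c,\theta$.*

The error term is $o(T)$ whenever $J\le e^{o(T)}$. For a controllable linear time-invariant system with the costs of [3], inserting a stabilizing feedback into (2) gives $J=O(T)$.

*Proof.* We use two lemmas. The constant $C$ may change from line to line.

**Lemma 2.** If $\mathrm{vol}(G)\le(2\pi e)^{d/2}e^{-ds}$ with $s>0$, then $g_\kappa(G)\le e^{-dF(s)}$ for every inner loop.

*Proof.* For $k>1$, integrating $\xi_{T-1},\dots,\xi_0$ in that order gives
$$\int g_\kappa^k=(2\pi)^{-d(k-1)/2}k^{-d/2}.$$
By Hölder's inequality,
$$\log g_\kappa(G)\le d\Big(1-\frac1k\Big)\Big(\frac12-s\Big)-\frac{d}{2k}\log k .$$
Take $k=e^{2s}$. ∎

The next lemma shows that the optimal distribution loses at least half of the logarithmic volume expansion in entropy, whatever the intermediate costs are.

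**Lemma 3.** For $\beta\in[1/2,1]$, the probability density $p_\beta\propto p^\beta$ satisfies
$$h(p_\beta)\le\frac d2\log\frac{2\pi e}{\beta}-\frac{\theta T}{2}+C\log(1+T+J).$$

*Proof.* *Step 1: moments.* Put $U=\|\xi\|^2/2+S/\lambda$. Since $U\ge\|\xi\|^2/2$,
$$\mathbb E_{p_\beta}e^{U/4}\le\frac{\int e^{-U/4}}{\int e^{-U}}\le\frac{2^d}{Z},\qquad\text{so}\qquad \mathbb E_{p_\beta}U\le4(d+J). \tag{6}$$
Gaussians maximize entropy at a given second moment. With Assumption 3, this gives, under $p_\beta$,
$$h(x_r),\ h(x_T),\ h(\Pi\xi_{<r})\ \le\ C\log(1+T+J). \tag{7}$$

*Step 2: one transition.* First let $\beta=1$. Write $P_t\chi(z)=\mathbb E\chi(z+B_t\delta)$ with $\delta\sim\mathcal N(0,I)$. Define backward functions
$$\psi_T=e^{-q_T/\lambda},\qquad \psi_t=e^{-q_t/\lambda}\,(P_t\psi_{t+1})\circ f_t .$$
For $t\ge r$, let $\alpha_t$ be the density of $x_t$ under the finite measure $Z^{-1}e^{-\sum_{s<t}q_s(x_s)/\lambda}\varphi$. Then $\alpha_{t+1}=P_t\tilde\alpha_t$, where
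$$\tilde\alpha_t(f_t(x))=\frac{\alpha_t(x)e^{-q_t(x)/\lambda}}{|\det f_t'(x)|}$$
and $\tilde\alpha_t=0$ outside the range of $f_t$.

These densities exist and are bounded. Indeed, by Assumption 2, the density of $(x_r,\Pi\xi_{<r})$ under $\varphi$ is at most $c^{-1}e^{-\|z\|^2/2}$ at $(x,z)$. This bounds $\alpha_r$, and the recursion bounds the rest.

Under $p$, the state $x_t$ has the bounded density $\sigma_t=\alpha_t\psi_t$. The pair $(f_t(x_t),\xi_t)$ has density $\tilde\alpha_t(z)\varphi(\zeta)\psi_{t+1}(z+B_t\zeta)$. Set
$$\ell_t^+=\log\frac{\psi_{t+1}(x_{t+1})}{P_t\psi_{t+1}(f_t(x_t))},\qquad \ell_t^-=\log\frac{\tilde\alpha_t(f_t(x_t))}{P_t\tilde\alpha_t(x_{t+1})}.$$
Their expectations are conditional relative entropies, and $\mathbb E\ell_t^+\le\mathrm{KL}(p\|\varphi)\le J$. Appendix A gives
$$\mathbb E\ell_t^++\mathbb E\ell_t^-\ge\mathbb E\|\xi_t\|^2-m .$$
The conditional density of $\xi_t$ given the past is $\varphi(\xi_t)e^{\ell_t^+}$. Hence
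$$h(\xi_t\mid\xi_{<t})=\frac m2\log2\pi+\frac12\mathbb E\|\xi_t\|^2-\mathbb E\ell_t^+\le\frac m2\log2\pi e+\frac12\mathbb E[\ell_t^--\ell_t^+].$$

*Step 3: summation.* The definitions give, almost surely,
$$\ell_t^--\ell_t^+=\log\sigma_t(x_t)-\log\sigma_{t+1}(x_{t+1})-\log|\det f_t'(x_t)|.$$
Sum over $r\le t<T$ and then take expectations. The two endpoint entropies are finite, since the densities are bounded and the second moments are finite. For $\beta=1$ we obtain
$$h(\xi\mid\xi_{<r})\le\frac{m(T-r)}2\log\frac{2\pi e}{\beta}+\frac{h(x_T)-h(x_r)-\theta(T-r)}2, \tag{8}$$
where the left side is the conditional entropy of the remaining inputs.

For general $\beta$, apply the same argument to the inputs $\sqrt\beta\,\xi_t$, the matrices $B_t/\sqrt\beta$, and the temperature $\lambda/\beta$. The states are unchanged, so (8) holds under $p_\beta$.

Finally, Assumption 2 and subadditivity give
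$$h(\xi_{<r})\le h(x_r)+h(\Pi\xi_{<r})+\log(1/c).$$
After adding this to (8), all three entropies in (7) have positive coefficients. Applying (7) proves the lemma. ∎

We now finish the proof of Proposition 1. Since $-\mathbb E_{p_\beta}\log p\ge h(p_\beta)$,
$$\log\int p^\beta=h(p_\beta)+\beta\,\mathbb E_{p_\beta}\log p\le(1-\beta)h(p_\beta).$$
Choose
$$\beta=1-\frac1{2\sqrt T},\qquad y=h(p_\beta)+\frac{\log8}{1-\beta},\qquad G=\{p\ge e^{-y}\}.$$
Then $p(G^c)\le e^{-(1-\beta)y}\int p^\beta\le1/8$. By Lemma 3,
$$\log\mathrm{vol}(G)\le y\le\frac d2\log2\pi e-\frac{\theta T}2+C\big(\sqrt T+\log(1+J)\big).$$
If the last term is at least $\theta T/2$, then (5) is trivial because $F(s)\le s$. Otherwise apply Lemma 2, the Lipschitz property of $F$, and Lemma 1(a). ∎

**Remark 2 (The exponent is attained).** Take $x_{t+1}=ax_t+\xi_t$ in $\mathbb R^m$, with $a>1$, $x_0=0$, and $\lambda=1$. Then $\theta=m\log a$. Use the horizon-dependent costs
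$$q_t(x)=\begin{cases}\frac12(a-1)^2(2T^2-\|x\|^2),&\|x\|\le T,\\ \infty,&\text{otherwise},\end{cases}\quad(t<T),\qquad q_T(x)=\tfrac12(a-1)\|x\|^2 .$$
Assumptions 1–3 hold uniformly in $T$. On $E=\{\|x_t\|\le T\text{ for all }t<T\}$, expanding the squares gives
$$U=\frac a2\sum_t\|x_{t+1}-x_t\|^2+(a-1)^2T^3 .$$
Thus $p$ describes a random walk with step covariance $I/a$, conditioned on $E$. The probability of $E$ tends to one, and $J=O(T^3)$. For $\kappa_t=(1-a)x_t$,
$$\log\frac p{g_\kappa}=\frac d2\log a-\frac{a-1}2\sum_t\|x_{t+1}-x_t\|^2+o(1)\quad\text{on }E.$$
This equals $dF(\frac12\log a)+O(\sqrt T)$ in $p$-probability. Lemma 1(b) and (5) give
$$\log N^*=mTF(\theta/2m)+O(\sqrt T).$$

**Remark 3 (Instability alone is not enough for general costs).** The system $y_{t+1}=3y_t-y_{t-1}+\xi_t$, with $x_t=(y_{t-1},y_t)$ and $x_0=0$, is unstable and preserves volume. For $\kappa_t=-3y_t$,
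$$\tfrac12\sum_t(\delta_t^2-\xi_t^2)=\sum_t\big(3y_ty_{t+1}+3y_{t-1}y_t-\tfrac92y_t^2\big).$$
The right side is a sum of quadratic forms in the individual states. Take $\lambda=1$ and use these forms as costs on $\|x\|\le T$, with infinite cost outside. Adding a large multiple of $T^2$ to each cost makes it nonnegative and ensures Assumption 3.

Then $p$ is $g_\kappa$ conditioned on $\max_t\|x_t\|\le T$. Under $g_\kappa$, each $y_t$ is centered Gaussian with variance at most $t$, so this event has probability tending to one. Hence $N^*=1$ for large $T$.

### B. The best inner loop for a linear system and convex costs

**Assumption 4.** The drift is $f_t(x)=A_tx$, and every $q_t$ is finite and convex.

Now $S$ is convex in $\xi$, so $p$ is strongly log-concave. Define
$$\kappa_t^*=\mathbb E_p[\xi_t\mid\xi_{<t}],\qquad L=\log\frac{p}{g_{\kappa^*}},\qquad D=\mathbb E_pL .$$
The inner loop $\kappa^*$ applies the exact PI control for the remaining horizon at each simulated state.

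**Proposition 2.** *Under Assumption 4, with $k=2\log(9/(\epsilon\rho))$,*
$$\exp\big(D-5\sqrt D-6\big)\ \le\ N^*\ \le\ \Big\lceil\exp\big(D+\sqrt{8Dk}+3k\big)\Big\rceil. \tag{9}$$
*With the inner loop $\kappa^*$ and the sample size on the right, for each fixed $t$ and $i$, both $|\hat Z/Z-1|\le\epsilon$ and $|[\hat u_t-u_t^*]_i|\le\epsilon$ hold with probability at least $1-\rho$.*

*Proof.* The main step is the following concentration inequality. It uses no regularity of $\kappa^*$.

**Lemma 4.** For each sign and every $k>0$,
$$p\big\{\pm(L-D)>\sqrt{8Dk}+2k\big\}\le e^{-k}.$$

*Proof.* Let $\nu$ be a density with $\nu/p$ bounded above and below by positive constants, and put $K=\mathrm{KL}(\nu\|p)$. We prove
$$|\mathbb E_\nu L-D|\le\sqrt{8DK}+2K. \tag{10}$$

*Step 1: triangular transport.* Let $X\sim p$, with scalar coordinates $X_1,\dots,X_d$ ordered by time. Matching successive conditional quantiles gives $Y=X+v(X)\sim\nu$. Each $Y_i$ depends only on $X_1,\dots,X_i$, and is an increasing, locally absolutely continuous bijection in $X_i$. Write $\dot v_i=\partial_iv_i>-1$ and $\Theta(z)=z-\log(1+z)$.

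With $U=\|\xi\|^2/2+S/\lambda$ as before, consider
$$\Psi(s)=U(X+sv)-U(X)-\sum_i\log(1+s\dot v_i),\qquad 0\le s\le1 .$$
By change of variables, $\mathbb E\Psi(s)$ is the relative entropy of the law of $X+sv$ with respect to $p$. Thus $\mathbb E\Psi(s)\ge0$ and $\mathbb E\Psi(1)=K$.

The function $\Psi$ is convex and $\Psi(0)=0$. So $\Psi(1)-\Psi(s)/s$ is nonnegative and has mean at most $K$. Let $s\downarrow0$. Fatou's lemma and strong convexity of $U$ give
$$\tfrac12\mathbb E\|v\|^2+\sum_i\mathbb E\,\Theta(\dot v_i)\le K. \tag{11}$$

*Step 2: change in the mean of $L$.* In this step the subscript $t$ denotes a block of $m$ coordinates. The pasts $X_{<t}$ and $Y_{<t}$ generate the same $\sigma$-field $\mathcal F_t$. Define
$$e_t=X_t-\kappa_t^*(X_{<t}),\qquad \bar v_t=v_t-\mathbb E[v_t|\mathcal F_t],\qquad \gamma_t=\mathbb E[Y_t|\mathcal F_t]-\kappa_t^*(Y_{<t}).$$
Then $Y_t-\kappa_t^*(Y_{<t})=e_t+\bar v_t+\gamma_t$, and $\gamma_t$ is orthogonal in $L^2$ to the other two terms. Applying (4) conditionally and using the chain rule for relative entropy gives $\frac12\mathbb E\|\gamma\|^2\le K$.

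We have
$$L(\xi)=\log p(\xi)+\tfrac12\|\xi-\kappa^*(\xi)\|^2+\tfrac d2\log2\pi,$$
and change of variables gives
$$\mathbb E\log p(Y)=\mathbb E\log p(X)-\sum_i\mathbb E\log(1+\dot v_i)-K.$$
Consequently $\mathbb E_\nu L-D=\Lambda+R-K$, where
$$\Lambda=\mathbb E[e^\top v]-\sum_i\mathbb E\dot v_i,\qquad R=\sum_i\mathbb E\,\Theta(\dot v_i)+\tfrac12\mathbb E\|\bar v\|^2+\tfrac12\mathbb E\|\gamma\|^2 .$$
By (11), $0\le R\le2K$. Hence $|\mathbb E_\nu L-D|\le|\Lambda|+K$.

*Step 3: bounding $\Lambda$.* Let $p_i$ be the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$. Let $\mu_i$ be its mean and put $b_i=\mu_i-[\kappa^*(X)]_i$. Appendix B supplies $\eta_i\in[0,1]$ such that
$$\mathbb E[(X_i-\mu_i)v_i]=\mathbb E[(1-\eta_i)\dot v_i],\qquad \mathbb E\eta_i^2\le4\,\mathbb E\,\mathrm{KL}(p_i\|\mathcal N(\mu_i,1)).$$
The chain rule gives $D=\sum_i\mathbb E[\mathrm{KL}(p_i\|\mathcal N(\mu_i,1))+b_i^2/2]$. Therefore
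$$\Lambda=\sum_i\mathbb E[b_iv_i-\eta_i\dot v_i],\qquad \sum_i\mathbb E[b_i^2+\eta_i^2]\le4D .$$

For $|y|<1$ and $z>-1$,
$$yz-\Theta(z)\le-y-\log(1-y)\le\frac{y^2}{2(1-|y|)}.$$
Combining this with $\pm sb_iv_i\le(v_i^2+s^2b_i^2)/2$ and (11) gives
$$s|\Lambda|\le K+\frac{2s^2D}{1-s},\qquad 0<s<1 .$$
Optimizing over $s$ yields $|\Lambda|\le K+\sqrt{8DK}$, which proves (10).

*Step 4: tails.* Suppose one of the events $E$ in the lemma had $p(E)>e^{-k}$. Take $\nu=(1-s)p(\cdot\mid E)+sp$. By convexity, $K\le k$. Letting $s\downarrow0$ in (10) gives $|\mathbb E_p[L\mid E]-D|\le\sqrt{8Dk}+2k$, which contradicts the definition of $E$. ∎

For the lower bound in (9), let $\kappa$ be any inner loop and put $\omega_t=\kappa_t-\kappa_t^*$. Successive conditioning and (4) give
$$\mathbb E_p\frac{g_\kappa}{g_{\kappa^*}}=\mathbb E_p\prod_t\exp\big(\omega_t^\top(\xi_t-\kappa_t^*)-\tfrac12\|\omega_t\|^2\big)\le1. \tag{12}$$
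Thus the single set $G=\{L\ge\ell\}$ satisfies, for every $\kappa$,
$$g_\kappa(G)=\mathbb E_p\Big[\frac{g_\kappa}{g_{\kappa^*}}e^{-L}\mathbf 1_G\Big]\le e^{-\ell}.$$
Take $\ell=D-\sqrt{8D\log8}-2\log8$. Lemma 4 gives $p(G)\ge7/8$, and Lemma 1(a) gives the lower bound.

For the upper bound, use Lemma 1(b) with $\ell=D+\sqrt{8Dk}+2k$ and $\eta=e^{-k}$. Apply it to $\chi=1$ and to $\chi=[\xi_t-u_t^*]_i$, whose second moment is at most one. Both mean errors are at most $3e^{-k/2}$. By Markov's inequality, the errors are at most $\epsilon$ and $\epsilon/2$, respectively, except with probability $9e^{-k/2}/\epsilon=\rho$. Dividing the second estimate by $\hat Z/Z\ge1/2$ completes the proof. ∎

**Remark 4 (Adding obstacles).** Add a nonnegative penalty to a convex cost, and let $\lambda\Omega$ be its expectation under the unpenalized $p$. By Jensen's inequality, the new optimal density is at most $e^\Omega p$. Using Lemma 4 at level $k+\Omega$ in the argument above gives
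$$|\log N^*-D|\le C(\epsilon,\rho)\big(\sqrt{D(1+\Omega)}+1+\Omega\big),$$
where $D$ belongs to the convex problem. A penalty with $\Omega=o(D)$ therefore leaves the leading term unchanged.

### C. Growth over the time horizon for unstable linear dynamics

The proof of Proposition 2 works for any partition of $\xi$ into consecutive blocks. With a single block, it shows that the best *open-loop* nominal input obeys (9) with $D$ replaced by
$$D_0=\min_{u\in\mathbb R^d}\mathrm{KL}(p\|\mathcal N(u,I)).$$

**Corollary 1.** *Under Assumption 4,*
$$F(D_0/d)\ \le\ D/d\ \le\ D_0/d. \tag{13}$$
*In particular, $D\ge D_0-mT/2$. For fixed $m$, if $D_0$ grows linearly in $T$, so does $D$.*

*Proof.* Put $\Delta=\frac d2\log2\pi e-h(p)$ and $e=\xi-\kappa^*(\xi)$. Then
$$D_0=\Delta+\tfrac12\big(\operatorname{tr}\mathrm{Cov}_p(\xi)-d\big),\qquad D=\Delta+\tfrac12\big(\mathbb E_p\|e\|^2-d\big).$$
Since $\mathbb E_p\|e\|^2\le\operatorname{tr}\mathrm{Cov}_p(\xi)\le d$, we have $D\le D_0\le\Delta$. The map $\xi\mapsto e$ preserves volume and hence entropy. The Gaussian entropy bound then gives $\mathbb E_p\|e\|^2\ge d\exp(-2\Delta/d)$. Thus $D\ge dF(\Delta/d)\ge dF(D_0/d)$. ∎

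For convex costs, one unstable eigenvalue is enough to force exponential growth.

**Corollary 2.** *Under Assumption 4, let $(A,B)$ be time-invariant and controllable, and put*
$$H=\sum_{|\lambda_i(A)|>1}\log|\lambda_i(A)|.$$
*Suppose $q_T(x)/\lambda\ge c\|x-x_{\rm tgt}\|^2$ for a fixed $c>0$, and $J\le e^{o(T)}$. Then*
$$D_0\ge TH-o(T),\qquad \log N^*\ge mT\,F(H/m)-o(T). \tag{14}$$

*Proof.* Assume $H>0$, and let $z_T$ be the spectral projection of $x_T$ onto the unstable subspace. Under any open-loop sampler, $z_T$ is Gaussian. Its covariance is at least $A_u^{T-n}W(A_u^{T-n})^\top$, where $A_u$ is the unstable block and $W>0$ is its $n$-step controllability Gramian. Its density is therefore at most $Ce^{-TH}$.

By (6) with $\beta=1$ and Markov's inequality, $z_T$ lies in a ball of radius $e^{o(T)}$ with $p$-probability at least $1-1/T$. This event has probability at most $e^{-TH+o(T)}$ under every open-loop sampler. The data-processing inequality gives $D_0\ge TH-o(T)$. Now apply (13) and (9). ∎

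For the quadratic costs of [3], with matrices $Q$ and $Q_T$, the number $D$ can be computed exactly. Completing squares shows that $\xi_t$ is conditionally Gaussian under $p$, with covariance $\Sigma_t=(I+B_t^\top M_{t+1}B_t)^{-1}$, where
$$M_T=\frac{2Q_T}{\lambda},\qquad M_t=\frac{2Q}{\lambda}+A_t^\top\big(M_{t+1}-M_{t+1}B_t\Sigma_tB_t^\top M_{t+1}\big)A_t .$$
Hence
$$D=\frac12\sum_{t=0}^{T-1}\big(\operatorname{tr}\Sigma_t-m-\log\det\Sigma_t\big).$$

For example, take $A=aI$ with $a>1$, $B=I$, $Q=0$, and $M_T=(a^2-1)I$. Then $\Sigma_t=a^{-2}I$ for all $t$. It follows that $D=dF(\log a)$ and $D_0\le\Delta=d\log a=TH$. The lower bounds in (13) and (14) are therefore asymptotically attained.

## IV. NUMERICAL EXAMPLES

We evaluate the formulas for the unmanned aerial vehicle model of [3]. No simulations are involved. Each of two axes follows
$$y_{t+1}=y_t+0.1v_t,\qquad v_{t+1}=(1+a)v_t+0.1\xi_t .$$
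For $a>0$, we have $m=2$ and $\theta=H=2\log(1+a)$. Table I lists the resulting lower bounds on the exponent per step.

**TABLE I.** Lower bounds on the growth rate of the logarithm of the sample size.

| $a$ | Open loop, costs of Corollary 2 | Any inner loop, costs of Corollary 2 | Any inner loop, costs of Proposition 1 with $J\le e^{o(T)}$ |
|---|---|---|---|
| 0.1 | 0.1906 | 0.0170 | 0.0044 |
| 0.3 | 0.5247 | 0.1164 | 0.0315 |
| 0.5 | 0.8109 | 0.2553 | 0.0721 |

The bounds leave room for a large gain from feedback when the instability per step is weak. That room shrinks as $a$ grows.

For a finite-horizon example, take $a=0.5$, $T=150$, $\lambda=1$, $Q_T=I$, any $Q\ge0$, and no obstacle. Then $p$ is Gaussian in dimension $300$. Keeping only the terminal-velocity cost gives
$$\tfrac12\log\det\nabla^2U\ge\log(0.016\cdot1.5^{300})>117.5 .$$
Let $G$ be the ellipsoid $(\xi-u^*)^\top\nabla^2U\,(\xi-u^*)\le365$. Cantelli's inequality for $\chi^2_{300}$ gives $p(G)\ge7/8$.

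A ball of radius $R$ in $\mathbb R^d$ has volume at most $(2\pi eR^2/d)^{d/2}$, so Lemma 2 applies with $s=0.293$. Since $300F(0.293)>21.3$, Lemma 1(a) gives $N^*>4\times10^8$.

## V. CONCLUSION AND DISCUSSION

Inner-loop feedback can lower the sampling complexity of the PI method, but at fixed noise covariance it has a sharp limit. Under Assumptions 1–3 and a subexponential optimal value, volume expansion forces exponential complexity regardless of the obstacles. For linear systems with convex costs, the best complexity is $\exp(D+O(\sqrt D+1))$, and (13) describes the largest possible gain over open-loop sampling.

The proofs also indicate what must change. Suppose a sampler may choose history-dependent noise covariances with determinant at least $e^{-\theta'}$, where $0\le\theta'<\theta$, and uses the corresponding likelihood weights. In Lemma 2, this has the same effect as multiplying $\mathrm{vol}(G)$ by $e^{T\theta'/2}$. Proposition 1 then holds with $\theta-\theta'$ in place of $\theta$. A Gaussian sampler of complete trajectories must therefore shrink its noise to avoid exponential growth. For quadratic costs, using $\kappa^*$ together with the covariances $\Sigma_t$ samples $p$ exactly.

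Two questions remain open. The first is the exact best exponent for a given nonconvex cost. The second is the extension to state-dependent input matrices, such as the ground vehicle model of [3].

## APPENDIX

### A. A forward–backward entropy inequality

Let $\mathcal H_s\chi(z)=\mathbb E\chi(z+\sqrt sB\delta)$ and $P=\mathcal H_1$. Let $\alpha,\psi\ge0$ be bounded Borel functions, with $\alpha$ integrable. Suppose $(X,\zeta)$ has probability density $\alpha(x)\varphi(\zeta)\psi(x+B\zeta)$, and put $Y=X+B\zeta$. Then
$$\mathbb E\log\frac{\psi(Y)}{P\psi(X)}+\mathbb E\log\frac{\alpha(X)}{P\alpha(Y)}\ge\mathbb E\|\zeta\|^2-m .$$

*Proof.* For $0<s<1$, put $\alpha_s=\mathcal H_s\alpha$ and $\psi_s=\mathcal H_{1-s}\psi$. These functions are smooth along the range of $B$. Let $\nabla_B\chi(z)$ be the gradient of $\zeta\mapsto\chi(z+B\zeta)$ at zero. Where $\alpha_s$ or $\psi_s$ vanishes, so does its gradient, and we read $0/0$ as zero.

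The heat equation gives
$$\frac{d}{ds}\mathcal H_s(\psi_s\log\psi_s)=\frac12\mathcal H_s\Big(\frac{\|\nabla_B\psi_s\|^2}{\psi_s}\Big).$$
The differentiated function tends to $P\psi\log P\psi$ as $s\downarrow0$. It tends to $P(\psi\log\psi)$ as $s\uparrow1$, by bounded martingale convergence. Integrate in $s$ and against $\alpha$, and use the symmetry of $\mathcal H_s$. This gives
$$\mathbb E\log\frac{\psi(Y)}{P\psi(X)}=\frac12\int_0^1\!\!\int\frac{\alpha_s}{\psi_s}\|\nabla_B\psi_s\|^2\,dz\,ds .$$
Exchanging the roles of $\alpha$ and $\psi$ gives
$$\mathbb E\log\frac{\alpha(X)}{P\alpha(Y)}=\frac12\int_0^1\!\!\int\frac{\psi_s}{\alpha_s}\|\nabla_B\alpha_s\|^2\,dz\,ds .$$

Let $\varphi_s$ be the density of $\mathcal N(0,sI)$. Then $\sum_i\partial_i\varphi_s*\partial_i\varphi_{1-s}=(\|\zeta\|^2-m)\varphi$. By Fubini's theorem, for every $s\in(0,1)$,
$$\mathbb E\|\zeta\|^2-m=-\int\nabla_B\alpha_s^\top\nabla_B\psi_s\,dz .$$
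The claim follows from the last three identities and the arithmetic–geometric mean inequality. ∎

### B. A bound on the one-dimensional Stein kernel

Let $p=e^{-V}$ be strongly log-concave on $\mathbb R$, with mean $\mu$. Define
$$\tau(x)=\frac1{p(x)}\int_x^\infty(y-\mu)p(y)\,dy\ge0,\qquad \eta=1-\tau .$$
For locally absolutely continuous $v\in L^2(p)$ with $v'$ bounded below, Fubini's theorem gives $\mathbb E[(X-\mu)v]=\mathbb E[\tau v']$. We show that
$$0\le\eta\le1,\qquad \mathbb E\eta^2\le4\,\mathrm{KL}(p\|\mathcal N(\mu,1)).$$

*Proof.* Since $V'(x)-x$ is nondecreasing,
$$\tau(x)p(x)=\mathrm{Cov}(X,\mathbf 1_{X>x})\le\mathrm{Cov}(V'(X),\mathbf 1_{X>x})=p(x).$$
Thus $0\le\eta\le1$.

Choose $v$ with $v'=\eta/2$ and $\mathbb Ev=0$. The variance inequality of Section II-D gives $\mathbb Ev^2\le\mathbb E\eta^2/4$. Write $K=\mathrm{KL}(p\|\mathcal N(\mu,1))$. The law of $X+v(X)$ has nonnegative relative entropy with respect to $\mathcal N(\mu,1)$. Change of variables and $\log(1+z)\ge z-z^2/2$ for $z\ge0$ therefore give
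$$\begin{aligned}0&\le K+\mathbb E[(X-\mu)v]+\tfrac12\mathbb Ev^2-\mathbb E\log(1+\eta/2)\\&\le K+\tfrac12\mathbb E[(1-\eta)\eta]+\tfrac18\mathbb E\eta^2-\tfrac12\mathbb E\eta+\tfrac18\mathbb E\eta^2\\&=K-\tfrac14\mathbb E\eta^2 .\qquad\blacksquare\end{aligned}$$
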